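\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\langle t\rangle}

\begin{document}

\title{Exact comparison of experiments for Gibbs distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two statistical experiments with the same finite set of hypotheses. In each of them one observes an initial block of an orbit of a mixing subshift of finite type, and the hypotheses are distinct Gibbs measures with H\"older potentials. Let $N(n)$ be the least number of observations of the first experiment that is at least as good as $n$ observations of the second in every decision problem. We prove that $\rho n-C\le N(n)\le\rho n+C\log n$, where $\rho$ is the supremum of the quotient of the two pressure functions over an explicit set. For two hypotheses, and for any number of hypotheses under a generic linear independence condition, $N(n)=\rho n+O(1)$. Without that condition the logarithm can occur, already for three hypotheses and independent observations. In particular, the free energy of a test problem determines the power of its Neyman-Pearson tests, at all levels at once, up to a bounded number of observations.
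\end{abstract}

\section{Introduction}\label{sec:1}

Let $\Omega$ be a one-sided, topologically mixing subshift of finite type with shift $T$. If $J>0$ is H\"older continuous and $\sum_{Ty=\omega}J(y)=1$ for all $\omega\in\Omega$, then the dual of the transfer operator
$$[\mathcal L_{\log J}f](\omega)=\sum_{Ty=\omega}J(y)f(y)$$
fixes exactly one probability, the Gibbs measure with Jacobian $J$. By way of Markov partitions this setting covers open, expanding, mixing maps.

Fix $r\ge2$. A {\it Gibbs experiment} $\E$ consists of such a space $\Omega$ and of pairwise distinct Gibbs measures $\mu_1,\dots,\mu_r$ on it, with Jacobians $J_1,\dots,J_r$. In the experiment $\E_n$ one observes the first $n$ symbols. Under hypothesis $\theta$ a word $w$ then has the probability $\mu_\theta[w]$ of its cylinder.

For $r=2$, Denker, Lopes and Lopes \cite{DLL} described the Neyman-Pearson, minimax and Bayes tests of $\E_n$, and expressed the decay rates of their risks through a free energy function. Such rates concern one sequence of decision problems at a time, and they ignore subexponential factors. We ask what the free energy says about {\it all} decision problems at a given sample size.

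The question can be made precise with Blackwell's order \cite{Bl}. Let $\F$ be a second Gibbs experiment, with measures $\nu_1,\dots,\nu_r$ on a possibly different subshift. We write $\E_N\succeq\F_n$ if one stochastic matrix $Q$ satisfies
\begin{equation}\label{eq:garble}
\sum_w\mu_\theta[w]\,Q(w,v)=\nu_\theta[v]\qquad\text{for all }\theta\text{ and }v,
\end{equation}
where $w$ and $v$ are words of lengths $N$ and $n$. Equivalently, for every loss function, each risk function attainable in $\F_n$ is attainable in $\E_N$ (Section \ref{sec:7}). No error is allowed in (\ref{eq:garble}). Put
$$N(n)=\min\{N:\ \E_N\succeq\F_n\}.$$

For $t\in\R^r$ let $P_\E(t)$ be the topological pressure of $\sum_\theta t_\theta\log J_\theta$. It vanishes at the unit vectors $e_1,\dots,e_r$. Inside the hyperplane $\sum_\theta t_\theta=1$ consider the simplex $\A_0=\{t\ge0\}$, the cones $\A_\theta=\{t_j\le0\text{ for all }j\ne\theta\}$ and their union $\A=\A_0\cup\A_1\cup\dots\cup\A_r$. Define
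\begin{equation}\label{eq:rho}
\rho=\sup\Big\{\frac{P_\F(t)}{P_\E(t)}:\ t\in\A\setminus\{e_1,\dots,e_r\}\Big\}.
\end{equation}
By Lemma \ref{lem:size} the quotient is well defined and $0<\rho<\infty$.

We call $\E$ {\it regular} if no nontrivial linear combination of the functions $\log J_j-\log J_1$, $2\le j\le r$, is cohomologous to a constant. For $r=2$ every Gibbs experiment is regular. For any $r$, regularity amounts to the nonvanishing of some determinant of periodic orbit averages, so it is an open and dense condition on the potentials.

\begin{theorem}\label{theo:main}
Let $\E$ and $\F$ be Gibbs experiments with $r$ hypotheses. There is a constant $C$ such that for all $n\ge2$
$$\rho n-C\le N(n)\le\rho n+C\log n.$$
If both experiments are regular, in particular if $r=2$, then
$$|N(n)-\rho n|\le C.$$
\end{theorem}

The general upper bound cannot be improved.

\begin{theorem}\label{theo:log}
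There are Gibbs experiments $\E$ and $\F$, each consisting of three Bernoulli measures, and $c>0$, such that $N(n)\ge\rho n+c\log n$ for all large $n$.
\end{theorem}

For $r=2$ the set $\A$ is a whole line, and $f_\E(u)=P_\E(1-u,u)$ is the free energy of \cite[Theorem 3.1]{DLL}. It turns out to be a complete invariant of the test problem, up to a bounded delay.

\begin{corollary}\label{cor:np}
Let $r=2$. Then $f_\E=f_\F$ if and only if there is an integer $k$ with the following property. For every $n$ and every level $\alpha\in[0,1]$, the Neyman-Pearson test of $\E_{n+k}$ is at least as powerful as that of $\F_n$, and the Neyman-Pearson test of $\F_{n+k}$ is at least as powerful as that of $\E_n$.
\end{corollary}

\begin{example}
Let $\F$ consist of two distinct Bernoulli measures of full support, with Chernoff information $\chi=-\min f_\F$. Let $\E$ arise from $\F$ by keeping each symbol independently with probability $a\in(0,1)$ and recording a blank otherwise. Then $f_\E=\log(1-a+ae^{f_\F})$, and the quotient (\ref{eq:rho}) is largest where $f_\F$ is smallest. The number of incomplete observations needed to replace $n$ complete ones is therefore
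$$\frac{\chi}{-\log(1-a+ae^{-\chi})}\;n+O(1).$$
\end{example}

Earlier work on this question deals with independent observations and with the first order term. Mu, Pomatto, Strack and Tamuz \cite{MPST} showed for $r=2$ that strict inequalities between all R\'enyi divergences, together with a genericity condition, give dominance in large samples. They also identified $\lim N(n)/n$. Their bound on the required sample size blows up as the inequalities approach equality. Related results for majorization and for random walks are in \cite{Je} and \cite{AN}. Farooq, Fritz, Haapasalo and Tomamichel \cite{FFHT} treated finitely many hypotheses on finite alphabets, using Fritz's theory of preordered semirings. The parameter set $\A$ appears in their theorem, which gives $N(n)=\rho n+o(n)$ for Bernoulli measures.

Theorem \ref{theo:main} allows dependent observations and finds the order of the remainder. To our knowledge the remainder bounds are new even for two pairs of coins. There is no term of order $\sqrt n$, although such a term does occur when an error is tolerated \cite{KH}. The recent exact simulation theorem of Li and Liu \cite{LL}, which concerns sequential sampling and has a different rate, also comes with a remainder bound of order $\sqrt n$.

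The difficulty is that at the rate $\rho$ the two pressure functions touch. They may touch at a finite parameter, at infinity (zero temperature), or at a vertex $e_\theta$ (the range of the central limit theorem). Each case needs estimates much finer than a large deviation principle. Our constants are not explicit, the matrix $Q$ comes from a fixed point theorem, and we do not decide for which non-regular pairs the logarithm occurs.

Section \ref{sec:2} contains the lower bound and reduces (\ref{eq:garble}) to a family of inequalities. Section \ref{sec:3} treats rare words, uniformly down to zero temperature, and Section \ref{sec:4} treats typical words. The results above are proved in Section \ref{sec:5}. Section \ref{sec:6} provides the facts on transfer operators, including a local limit theorem with control of its constants. Section \ref{sec:7} states the classical results that we quote. For thermodynamic formalism we refer to \cite{Bo} and \cite{PP}.

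\section{Likelihood ratios and a criterion for comparison}\label{sec:2}

The letters $c,C$ denote positive constants that depend only on the experiments and may change from line to line. Inequalities between vectors are componentwise, and a number added to a vector is added to each component. All parameters $t$ satisfy $\sum_\theta t_\theta=1$, so $|t|\ge c$. We write $S_nf=f+\dots+f\circ T^{n-1}$, and we drop the subscripts $\E$, $\F$ in statements about a single experiment.

Let $\log J=(\log J_\theta)_\theta$, and let $m_t$ be the equilibrium state of $t\cdot\log J$. For a word $w$ put $\ell(w)=(\log\mu_\theta[w])_\theta$. A {\it cell} is a nonempty set consisting of all words of length $n$ with a given value of $\lfloor\ell(w)\rfloor\in\mathbb Z^r$. There are at most $Cn^r$ cells.

When a hypothesis $\theta$ has been singled out, we use the vectors
$$\xi=(\log J_\theta-\log J_j)_{j\ne\theta},\qquad
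X(w)=\Big(\log\frac{\mu_\theta[w]}{\mu_j[w]}\Big)_{j\ne\theta},\qquad
Y(v)=\Big(\log\frac{\nu_\theta[v]}{\nu_j[v]}\Big)_{j\ne\theta},$$
and the coordinates $s=(-t_j)_{j\ne\theta}$. We put $\Lambda(s)=P(t)$ and $D=\nabla\Lambda(0)=\int\xi\,d\mu_\theta$. Then $\A_\theta=\{s\ge0\}$, and (\ref{eq:gibbs}) reads
\begin{equation}\label{eq:tilt}
\mu_\theta[w]=\exp\{n\Lambda(s)-s\cdot X(w)+O(|t|)\}\,m_t[w].
\end{equation}
For $t\in\A$ let $\dt=|1-\max_\theta t_\theta|$. If $\theta$ is a maximizing index, then $\dt=\sum_j|s_j|$.

\begin{lemma}\label{lem:size}
One has $P\le0$ on $\A_0$ and $P\ge0$ on $\A_1,\dots,\A_r$. For $t\in\A$ and $Z_n(t)=\sum_we^{t\cdot\ell(w)}$,
$$c\dt\le|P(t)|\le C\dt,\qquad|\log Z_n(t)-nP(t)|\le C\dt.$$
\end{lemma}

\begin{proof}
For $i\ne j$ we have $\mu_i\ne\mu_j$, so $P$ is strictly convex on the line through $e_i$ and $e_j$. It vanishes at both points. Hence $P(\frac{e_i+e_j}2)<0$, and all components of $D$ are positive. On $\A_\theta$ convexity gives $P(t)\ge s\cdot D\ge c\dt$. On $\A_0$ write $t=\sum_{i,j}t_it_j\frac{e_i+e_j}2$ to get $P(t)\le-c(1-\sum t_i^2)\le-c\dt$. The upper bound holds because $P$ is Lipschitz.

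Away from the vertices the last claim follows by summing (\ref{eq:gibbs}). Near $e_\theta$ we have $Z_n(t)=e^{O(|s|)}\int e^{s\cdot S_n\xi}d\mu_\theta$, and (\ref{eq:mass}) applies.
\end{proof}

\begin{proposition}\label{prop:lower}
If $\E_N\succeq\F_n$, then $N\ge\rho n-C$.
\end{proposition}

\begin{proof}
The homogeneous function $p\mapsto\prod_\theta p_\theta^{t_\theta}$ is concave for $t\in\A_0$ and convex for $t\in\A_\theta$. By (\ref{eq:jensen}) and Lemma \ref{lem:size}, $N|P_\E(t)|\ge n|P_\F(t)|-C\dt$ on $\A$. Divide by $|P_\E(t)|\ge c\dt$ and take the supremum.
\end{proof}

For the converse we assign each word $w$ at random to one of $r+1$ tasks. Task $\theta$ supplies almost all of $\nu_\theta$ and adds little to the other measures. Task $0$ disposes of the words that are left. For a set $B$ of words of $\F_n$, a fixed $\theta$ and $h>0$, put
$$B[h]=\{w:\ X(w)\ge Y(v)+h\text{ for some }v\in B\},$$
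a set of words of $\E_N$. We write $|\sigma|$ for the total mass of a measure $\sigma$.

\begin{proposition}\label{prop:crit}
Let $0<\eps\le1/(2r)$. Let $\pi_0,\dots,\pi_r$ be nonnegative functions on the words of $\E_N$ with sum $1$, and put $\sigma_\theta=\pi_\theta\mu_\theta$. Assume that $|\sigma_\theta|\ge1-r\eps$ for $1\le\theta\le r$, and that the following hold.
\begin{enumerate}
\item A stochastic matrix $Q_0$ satisfies $\sum_w\pi_0(w)\mu_\theta[w]Q_0(w,v)\le\eps\nu_\theta[v]$ for all $\theta$ and $v$.
\item For every $\theta$ and $B$, the set $B^*=B[\log(1/\eps)]$ satisfies
\begin{equation}\label{eq:alt}
\sigma_\theta(B^*)\ge\nu_\theta(B)\qquad\text{or}\qquad\sigma_\theta((B^*)^c)\le(1-r\eps)\,\nu_\theta(B^c).
\end{equation}
\end{enumerate}
Then $\E_N\succeq\F_n$.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the set of $r$-tuples of measures with $0\le\eta_\theta\le r\eps\nu_\theta$ and $|\eta_\theta|=1-|\sigma_\theta|$. It is nonempty, compact and convex.

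For $\eta\in\mathcal C$ the measures $\sigma_\theta$ and $\nu_\theta-\eta_\theta$ have the same mass. So either inequality in (\ref{eq:alt}) implies $\sigma_\theta(B^*)\ge(\nu_\theta-\eta_\theta)(B)$. By the supply and demand theorem they have a coupling $\Gamma_\theta$ carried by the pairs $(w,v)$ with
\begin{equation}\label{eq:ratio}
\frac{\mu_j[w]}{\mu_\theta[w]}\le\eps\,\frac{\nu_j[v]}{\nu_\theta[v]}\qquad(j\ne\theta).
\end{equation}
Given such couplings, define
$$\eta'_\theta(v)=\sum_w\pi_0(w)\mu_\theta[w]Q_0(w,v)+\sum_{j\ne\theta}\sum_w\Gamma_j(w,v)\frac{\mu_\theta[w]}{\mu_j[w]}.$$
By assumption 1 and (\ref{eq:ratio}), $\eta_\theta'\le r\eps\nu_\theta$. Its mass is $\int(1-\pi_\theta)d\mu_\theta$, so $\eta'\in\mathcal C$.

The correspondence that sends $\eta$ to the set of all these $\eta'$ has a closed graph and nonempty convex values. By Kakutani's theorem we can arrange $\eta'=\eta$. Then
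$$Q(w,v)=\pi_0(w)Q_0(w,v)+\sum_{j=1}^r\frac{\Gamma_j(w,v)}{\mu_j[w]}$$
is stochastic and sends $\mu_\theta$ to $(\nu_\theta-\eta_\theta)+\eta_\theta'=\nu_\theta$.
\end{proof}

In the propositions of Sections \ref{sec:3} and \ref{sec:4} we assume that $n$ is large and that
$$N=\rho n+k,\qquad k_0\le k\le\sqrt n,$$
where $k_0$ is a large constant. No constant will depend on $k$. Fix $c_*>0$ with $|P_\E(t)|\ge c_*\dt$ on $\A$, and put $\kappa=c_*k/4$. Then $D_\E\ge c_*$, and by (\ref{eq:rho})
\begin{equation}\label{eq:margin}
NP_\E\ge nP_\F+4\kappa\dt\ \text{ on }\A_\theta,\qquad
NP_\E\le nP_\F-4\kappa\dt\ \text{ on }\A_0 .
\end{equation}

\section{Large deviation and rare words}\label{sec:3}

The first lemma replaces the method of types, which is not available for H\"older potentials. It needs no relation between $n$ and $t$.

\begin{lemma}\label{lem:types}
For all $t$ and $n\ge2$,
$$m_t\{w:\ |\ell(w)-n\nabla P(t)|\le C\}\ge n^{-C}e^{-C|t|}.$$
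\end{lemma}

\begin{proof}
Let $M(z)$ be the number of words in the cell with index $z$. Let $\mathcal Z\subset\R^{r+1}$ be the closed set of all $(z,y)$ such that $z$ is the index of a cell and $y\le\log M(z)$.

Take words $w,w'$ in cells $z,z'$, and points $\omega\in[w]$, $\omega'\in[w']$. Apply the Hobby-Rice theorem to the $\R^r$-valued step function on $[0,n)$ that equals $\log J(T^i\omega)-\log J(T^i\omega')$ on $[i,i+1)$. Round the at most $r$ cuts to integers, exchange the symbols of $w$ and $w'$ on the intervals of negative sign, and restore admissibility near the cuts. By (\ref{eq:add}) both new words have $\ell=\frac{z+z'}2+O(1)$. This map on pairs of words is at most $Cn^r$-to-one. So some cell $z''=\frac{z+z'}2+O(1)$ has $M(z'')^2\ge cn^{-r}M(z)M(z')$. That is,
$$\tfrac12(\mathcal Z+\mathcal Z)\subset\mathcal Z+\mathcal B,\qquad\mathcal B=[-C,C]^r\times[-C\log n,C\log n].$$

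We now use the standard argument for approximate convexity (compare \cite{HU}). A dyadic point of a segment with ends in $\mathcal Z$ is the midpoint of an end and of a dyadic point of lower order. By induction and closedness, the segment lies in $\mathcal Z+2\mathcal B$. By Carath\'eodory's theorem, the convex hull of $\mathcal Z$ lies in $\mathcal Z+2(r+1)\mathcal B$.

Under $m_t$ the mean of $z$ is $n\nabla P(t)+O(1)$. The entropy of the first $n$ symbols is at least $nh(m_t)$, so the mean of $\log M(z)$ is at least $nh(m_t)-C\log n$. Hence some cell at bounded distance from $n\nabla P(t)$ contains at least $n^{-C}e^{nh(m_t)}$ words. By (\ref{eq:gibbs}) each of them has $m_t$-measure at least $e^{-nh(m_t)-C|t|}$.
\end{proof}

Put $H=1$ if the experiments under consideration are regular. Otherwise put $H=n^{C_0}$, with a large constant $C_0$.

\begin{lemma}\label{lem:slab}
Fix $\theta$, a set $S$ of indices other than $\theta$, and a vector $s$ vanishing outside $S$. Let $n\ge2$.
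\begin{enumerate}
\item For every $x$,
$$\mu_\theta\{|X_j-x_j|\le1\text{ for }j\in S\}\le He^{C|t|}\,n^{-|S|/2}e^{n\Lambda(s)-s\cdot x}.$$
\item Let $y=n\nabla\Lambda(s)$ and choose a sign. Let $W^\pm$ be the set of words with $|X_j-y_j|\le C$ for $j\in S$ and $-C\le\pm(X_j-y_j)\le C+\sqrt n$ for $j\notin S$. Then
$$\mu_\theta(W^\pm)\ge H^{-1}e^{-C|t|}\,n^{-|S|/2}e^{n\Lambda(s)-s\cdot y}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
On each of these sets $s\cdot X$ is constant up to $O(|t|)$. By (\ref{eq:tilt}) it suffices to compare their $m_t$-measures with $n^{-|S|/2}$. If $H=n^{C_0}$, part 1 is trivial and part 2 follows from Lemma \ref{lem:types}.

In the regular case, part 1 is Lemma \ref{lem:llt}(b) for $(\xi_j)_{j\in S}$. For part 2, apply that lemma to $\xi$, and let $K=e^{C|t|}$ and $R$ be its constants. If $n<K$, then Lemma \ref{lem:types} is again enough. If $n\ge K$, sum Lemma \ref{lem:llt}(c) over disjoint balls of radius $R$ with centres $y\pm z$, where $z\ge0$ vanishes on $S$ and $|z|\le\sqrt n/K$. There are at least $(c\sqrt n/K)^{r-1-|S|}$ such balls.
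\end{proof}

For fixed $\theta$ and a set $B$ of words of $\F_n$, let $B^{(h)}$ be the set of words $v'$ with $\max_j|Y_j(v')-Y_j(v)|\le h$ for some $v\in B$. Note that
\begin{equation}\label{eq:nest}
B^{(h)}[\kappa]\subset B[\kappa-h].
\end{equation}
The next lemma adapts two familiar isoperimetric arguments for product measures, the hybrid argument and Han's entropy inequality.

\begin{lemma}\label{lem:expand}
Let $p=\nu_\theta(B)$.
\begin{enumerate}
\item $\nu_\theta(B^{(C)})\ge p+\frac cn\,p(1-p)$.
\item If $p\le e^{-\gamma n}$ with $\gamma>0$, and $C\le h\le n$, then $\nu_\theta(B^{(h)})\ge ce^{c\gamma h}p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nu=\nu_\theta$ and assume $p>0$.

1. Draw $v$ and $v'$ independently. Let $v^i$ consist of the first $i$ symbols of $v$ and the last $n-i$ symbols of $v'$, made admissible near the junction, with $v^0=v'$ and $v^n=v$. By (\ref{eq:add}) the law of $v^i$ is at most $C\nu$, and $Y(v^{i+1})-Y(v^i)$ is bounded. If $v'\in B$ and $v\notin B$, then some $v^i$ lies in $B^{(C)}\setminus B$. Hence $p(1-p)\le Cn\,\nu(B^{(C)}\setminus B)$.

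2. Cut words into $q=\lceil n/L\rceil$ blocks $v_1,\dots,v_q$ of length at most $L=\lfloor ch\rfloor$. Let $v_{-i}$ denote all blocks except $v_i$. Let $B_i$ be the set of words that agree outside block $i$ with a word of $B$. For small $c$ we have $B_i\subset B^{(h)}$.

By mixing, the blocks compatible with a given $v_{-i}$ have total measure at least $c$. So (\ref{eq:add}) gives $\nu(v_i\,|\,v_{-i})\le C\nu[v_i]$, and therefore
$$\nu[v]\ge C^{-q}\prod_i\nu(v_i\,|\,v_{-i}).$$
Let $\lambda=\nu(\cdot\,|\,B)$. Its entropy is at least the sum of the conditional entropies of $v_i$ given $v_{-i}$. Moreover $\lambda(v_i|v_{-i})=\nu(v_i|v_{-i})/\nu(B|v_{-i})$ on $B$. Hence, using Jensen's inequality in the last step,
$$\log\frac1p=\int\log\frac{\lambda[v]}{\nu[v]}\,d\lambda
\le Cq+\sum_i\int\log\frac1{\nu(B|v_{-i})}\,d\lambda
\le Cq+\sum_i\log\frac{\nu(B_i)}p .$$
Thus $\nu(B_i)\ge e^{\gamma n/q-C}p$ for some $i$.
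\end{proof}

The inequality (\ref{eq:margin}) on $\A_\theta$ provides words with enough evidence for $\theta$.

\begin{proposition}\label{prop:supply}
For every $\theta$ and $B$ there is a set $W\subset B[\kappa]$ with
$$\mu_\theta(W)\ge cH^{-2}\nu_\theta(B).$$
If $\E$ is regular, then in addition $|X(w)/N-\int\xi\,d\mu_j|\ge c$ for all $w\in W$ and $j\ne\theta$.
\end{proposition}

\begin{proof}
For $v\in B$ put $x=Y(v)$ and maximize $s\cdot(x+2\kappa)-N\Lambda_\E(s)$ over $s\ge0$. By (\ref{eq:tilt}) for $\F$ and by (\ref{eq:margin}), this function is at most $C-\log\nu_\theta[v]-(2\kappa-C)\dt$. So a maximizer $s$ exists. Let $S$ be its support and $y=N\nabla\Lambda_\E(s)$. Then $y\ge x+2\kappa$, with equality in the components in $S$.

Divide $B$ into classes according to $S$ and $(\lfloor x_j\rfloor)_{j\in S}$, and choose one word in each class. For its data $x,s,y$ apply part 1 of Lemma \ref{lem:slab} to $\F_n$ and part 2 to $\E_N$. The set $W^+$ lies in $B[\kappa]$, and by (\ref{eq:margin})
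$$\frac{\mu_\theta(W^+)}{\nu_\theta(\text{class})}\ge cH^{-2}\exp\{N\Lambda_\E(s)-n\Lambda_\F(s)-(2\kappa+C)\dt\}\ge cH^{-2}.$$
On $W^+$ we have $X_j=x_j+2\kappa+O(1)$ for $j\in S$. So a word belongs to the sets $W^+$ of at most $C$ classes. Let $W$ be the union of these sets.

On $W^+$ we also have $X/N=\nabla\Lambda_\E(s)+O(N^{-1/2})$. The mean $\int\xi\,d\mu_j$ is the gradient of $\Lambda_\E$ at the parameter $t=e_j$, which has $s_j=-1$ and so lies at distance $1$ from $\{s\ge0\}$. If $\E$ is regular, then $\Lambda_\E$ is convex, with positive definite Hessian near this parameter. Hence the two gradients differ by at least $c$.
\end{proof}

The inequality (\ref{eq:margin}) on $\A_0$ lets us dispose of the words that are rare under every hypothesis.

\begin{proposition}\label{prop:dump}
For each $\gamma>0$ there is $c_\gamma>0$ such that the following holds for large $n$. If $\mu_\theta(W_0)\le e^{-\gamma n}$ for all $\theta$, then some stochastic matrix $Q_0$ satisfies
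$$\sum_{w\in W_0}\mu_\theta[w]Q_0(w,v)\le CH^2e^{-c_\gamma k}\,\nu_\theta[v]\qquad\text{for all }\theta,v.$$
\end{proposition}

\begin{proof}
Write $\mu[w],\nu[v]\in\R^r$ for the vectors of probabilities. By linear programming duality it suffices to prove
\begin{equation}\label{eq:dual}
\sum_{w\in W_0}\phi(\mu[w])\le CH^2e^{-c_\gamma k}\sum_v\phi(\nu[v])
\end{equation}
whenever $\phi$ is a minimum of linear forms with nonnegative coefficients. (Given multipliers $a_v\in\R^r_+$ for the constraints, take $\phi(p)=\min_va_v\cdot p$.) For each $\theta$ we can write $\phi(\mu[w])=\mu_\theta[w]\psi(X(w))$ and $\phi(\nu[v])=\nu_\theta[v]\psi(Y(v))$. Here $\psi$ is nonnegative and nonincreasing, and $\psi(x+C)\ge e^{-C}\psi(x)$.

For $w\in W_0$ let $t$ minimize $nP_\F(t)-t\cdot\ell(w)$ over $\A_0$. Let $\theta$ be an index of a largest component of $t$, and use the coordinates attached to $\theta$. Let $S$ be the support of $s$, and put $x=X(w)$, $y=n\nabla\Lambda_\F(s)$. Since $t_\theta>0$, minimality gives $y\le x$, with equality on $S$.

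Divide $W_0$ into classes according to $\theta$, $S$ and $(\lfloor x_j\rfloor)_{j\in S}$. In each class choose a word with the largest value of $\psi(x)$. For its data let $W^-$ be the set of Lemma \ref{lem:slab} for $\F_n$. The class contributes at most $\psi(x)\mu_\theta(\text{class})$ to the sum on the left of (\ref{eq:dual}). The set $W^-$ contributes at least $c\psi(x)\nu_\theta(W^-)$ to the sum on the right. As before, each $v$ lies in at most $C$ of these sets. It remains to bound $\mu_\theta(\text{class})/\nu_\theta(W^-)$.

By Lemma \ref{lem:slab} and (\ref{eq:margin}), this quotient is at most $CH^2e^{-4\kappa\dt}$. Lemma \ref{lem:slab} also gives $\nu_\theta(W^-)\ge n^{-C}e^{-C_1n\dt}$, so the quotient is at most $n^Ce^{(C_1\dt-\gamma)n}$ as well. Use the first bound if $\dt\ge\gamma/(2C_1)$. Otherwise use the second, together with $k\le\sqrt n$.
\end{proof}

\section{Moderate deviation and typical words}\label{sec:4}

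For sets of typical words we cannot afford to lose a constant factor, because a bounded shift changes their probability only by about $n^{-1/2}$. We first replace Birkhoff sums by vectors with an explicit density, and then compare these densities by a flow.

Fix $\theta$. Let $V\subset\R^{r-1}$ be a subspace of dimension $d\ge1$ on which the Hessian of $\Lambda$ at $0$ is positive definite. Let $\zeta$ be the orthogonal projection of $\xi-D$ to $V$. For $s\in V$ put $\bar\Lambda(s)=\Lambda(s)-s\cdot D$. Let $\Sigma_s$ be the Hessian of $\bar\Lambda$ on $V$, and let $I$ be its Legendre transform. For $x\in V$ put
$$q_n(x)=\frac{e^{-nI(x/n)}}{\sqrt{\det(2\pi n\Sigma_0)}},\qquad\beta_n(x)=\frac1{\sqrt n}+\frac{|x|}n .$$
We write $A^h$ for the open $h$-neighbourhood in $V$ of a set $A\subset V$.

\begin{lemma}\label{lem:smooth}
There are $\delta>0$ and, for large $n$, random vectors $\zeta_n\in V$ on an extension of $(\Omega,\mu_\theta)$, with $|\zeta_n-S_n\zeta|\le C$ and the following properties.
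\begin{enumerate}
\item On $\mathbb B=\{|x|\le\delta n\}$ the density of $\zeta_n$ is $e^{O(\beta_n)}q_n$.
\item For every $C_1$ there is $h$ such that, for large $n$ and all Borel sets $A$,
$$\Pr(\zeta_n\in A^h)\ge\min\Big\{\int_{A\cap\mathbb B}e^{C_1\beta_n}q_n\,dx,\ \frac23\Big\}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
1. Apply Lemma \ref{lem:llt} to $\zeta$, and fix a probability density $g$ as in its part (a). Add to $S_n\zeta$ an independent vector with a smooth, compactly supported density that is positive on the closed ball of radius $R$. Let $p$ be the density of the sum.

For $|a|\le3\delta n$ put
$$s_a=\nabla I(a/n),\qquad b_a(x)=e^{n\bar\Lambda(s_a)-s_a\cdot x},\qquad p_a=p/b_a .$$
Lemma \ref{lem:llt}(d) gives, with constants that do not depend on the small number $\delta$,
\begin{gather*}
\sup p_a\le Cn^{-d/2},\qquad p_a(a)\ge cn^{-d/2},\\
(p_a*g)(x)=\mathfrak n_{n\Sigma_{s_a}}(x-a)+O(\beta_n(a)\,n^{-d/2}).
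\end{gather*}
The second estimate says that $p\ge cq_n$ on $\{|x|\le3\delta n\}$. Taylor's formula for $I$ at $a/n$ shows that
$$b_a(x)\,\mathfrak n_{n\Sigma_{s_a}}(x-a)=(1+O(\beta_n(x)))\,q_n(x)\qquad\text{for }|x-a|\le C\sqrt n .$$
In particular $b_a\le Cn^{d/2}q_n$ there.

Next, $p_a-p_a*g=\operatorname{div}F_a$ for the vector field
$$F_a(x)=\int\!\!\int_0^1y\,g(y)\,p_a(x-uy)\,du\,dy,\qquad|F_a|\le Cn^{-d/2}.$$
Take a smooth partition of unity $(\chi_a)$ indexed by a lattice of mesh $\sqrt n$, with $\chi_a$ supported within $C\sqrt n$ of $a$ and $|\nabla\chi_a|\le Cn^{-1/2}$. Summing over $|a|\le2\delta n$, put $F=\sum\chi_ab_aF_a$ and $\tilde p=p-\operatorname{div}F$. Then $|F|\le Cq_n$, and
$$\tilde p=\Big(1-\sum\chi_a\Big)p+\sum\chi_ab_a\,(p_a*g)-\sum\nabla(\chi_ab_a)\cdot F_a .$$
The last sum is $O(\beta_nq_n)$. Hence $\tilde p=(1+O(\beta_n))q_n$ on $\mathbb B$. For small $\delta$ and large $n$ we also get $\tilde p\ge cq_n$ on $\{|x|\le3\delta n\}$, and this ball contains the support of $F$ in its interior.

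Now use Moser's method \cite{Mo}. The densities $p^u=(1-u)p+u\tilde p$ satisfy $\partial_up^u+\operatorname{div}F=0$. So the flow of the smooth field $F/p^u$, $0\le u\le1$, carries $p$ to $\tilde p$. This field is bounded by $C$, which proves the claim.

2. The integral of $q_n$ over $\mathbb B$ tends to $1$. Let $\lambda$ be the probability on $\mathbb B$ proportional to $q_n$, and let $z=\lambda(A)$. If $z>3/4$, then $\Pr(\zeta_n\in A)\ge2/3$ for large $n$, because $\int\beta_n\,d\lambda=O(n^{-1/2})$.

Let $0<z\le3/4$. The Hessian of $-\log q_n$ is at least $c/n$ on $\mathbb B$. The isoperimetric inequality (\ref{eq:BL}) therefore gives, for $h\le\sqrt n$,
$$\lambda(A^h\setminus A)\ge c\,h\,n^{-1/2}z\sqrt{\log(e/z)}.$$
Since $\int e^{c|x|^2/n}d\lambda\le C$, Jensen's inequality gives
$$\int_A\beta_n\,d\lambda\le Cn^{-1/2}z\sqrt{\log(e/z)}.$$
By part 1, $\Pr(\zeta_n\in A^h)-\int_{A\cap\mathbb B}e^{C_1\beta_n}q_n\,dx$ is at least $c\lambda(A^h\setminus A)-C'\int_A\beta_n\,d\lambda$, where $C'$ depends on $C_1$. This is nonnegative for large $h$.
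\end{proof}

\begin{lemma}\label{lem:flow}
Let $\Lambda_0,\Lambda_1$ be smooth functions near $0\in V$ which vanish at $0$ together with their gradients and have the same positive definite Hessian there. Let $I_0,I_1$ be their local Legendre transforms. Let $\cK$ be a closed convex cone, and assume that $\Lambda_1\ge\Lambda_0$ near $0$ on the dual cone $\cK^*=\{s:\ s\cdot x\ge0\text{ for }x\in\cK\}$. Then there is a bi-Lipschitz map $\Phi$ near $0$ with $\Phi(0)=0$ and
$$\Phi(x)-x\in\cK,\qquad I_1(\Phi(x))\le I_0(x),\qquad\det\Phi'(x)=e^{O(|x|)}\ \text{a.e.}$$
\end{lemma}

\begin{proof}
The difference $\Delta=\Lambda_1-\Lambda_0$ has gradient $O(|s|^2)$ and Hessian $O(|s|)$. Fix a large $M$. Let $F(s)$ be the point of $\cK$ nearest to $\nabla\Delta(s)-M|s|s$. For $s\ne0$, Moreau's decomposition with respect to $\cK$ reads
$$\nabla\Delta(s)-M|s|s=F(s)-M|s|s',\qquad s'\in\cK^*,\quad F(s)\cdot s'=0.$$
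Here $|s'|\le2|s|$ if $M$ is large. Taylor's formula now yields
\begin{align*}
0\le\Delta(s')&\le\Delta(s)+\nabla\Delta(s)\cdot(s'-s)+M|s|\,|s'-s|^2\\
&=\Delta(s)+F(s)\cdot(s'-s)=\Delta(s)-F(s)\cdot s .
\end{align*}
Let $I_u$ be the Legendre transform of $\Lambda_0+u\Delta$, so that $\partial_uI_u=-\Delta(\nabla I_u)$. Along a solution of $\dot x=F(\nabla I_u(x))$, with $s=\nabla I_u(x)$, we get
$$\frac d{du}I_u(x)=F(s)\cdot s-\Delta(s)\le0.$$
The field takes values in $\cK$ and vanishes at $0$. On a ball of small radius $a$ about $0$ its Lipschitz constant is $O(a)$. Let $\Phi$ be its flow from time $0$ to time $1$.
\end{proof}

\begin{proposition}\label{prop:bulk}
There is $c_0>0$ such that for every $\theta$ and $B$
$$\mu_\theta(B[\kappa])\ge\nu_\theta(B)-e^{-c_0n}.$$
\end{proposition}

\begin{proof}
The function $\Delta=\rho\Lambda_\E-\Lambda_\F$ is nonnegative for $s\ge0$ and nonpositive for small $s\le0$. In particular $\rho D_\E\ge D_\F$. Let $U$ be the set of indices at which equality holds. A subscript $U$ will denote the corresponding components.

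For $j\notin U$ put $b_j=n(\rho D_{\E,j}+D_{\F,j})/2$. By (\ref{eq:ld}) we have $Y_j\le b_j$ and $X_j\ge b_j+\kappa$ outside sets of measure $e^{-cn}$. So it suffices to prove
\begin{equation}\label{eq:tied}
\mu_\theta(X_U-\kappa\in\widehat B)\ge\nu_\theta(Y_U\in\widehat B)-e^{-cn},\qquad\widehat B=Y_U(B)+\R^U_+ .
\end{equation}
If $U$ is empty, there is nothing left to prove.

On $\R^U$ the gradient of $\Delta$ at $0$ vanishes. By the two sign conditions, its Hessian form at $0$ is both nonnegative and nonpositive on $\R_+^U$. Hence this form is zero. So $\rho\Lambda_\E$ and $\Lambda_\F$, restricted to $\R^U$, have the same Hessian at $0$. This is the reason why no term of order $\sqrt n$ appears in Theorem \ref{theo:main}.

Let $V$ be the range of the common Hessian. For $s\in\R^U$ orthogonal to $V$, the function $s\cdot\xi$ is cohomologous to $s\cdot D$ in both experiments. Hence $\Delta(s)$, $s\in\R^U$, depends only on the projection of $s$ to $V$. Moreover, with the vectors of Lemma \ref{lem:smooth} (or with zero, if $V=0$),
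\begin{equation}\label{eq:XY}
Y_U=nD_{\F,U}+\zeta_n^\F+O(1),\qquad X_U\ge nD_{\F,U}+4\kappa+\zeta_N^\E-C.
\end{equation}
This settles the case $V=0$.

Otherwise let $\cK=V\cap\R^U_+$. Its dual cone in $V$ is the projection of $\R_+^U$. As this cone is finitely generated, its small vectors are projections of small vectors of $\R_+^U$. So, near $0$, we have $\Delta\ge0$ on $\cK^*$ and $\Delta\le0$ on $-\cK^*$. Let $I_1(x)=\rho I_\E(x/\rho)$ be the Legendre transform of $\rho\bar\Lambda_\E$. Two applications of Lemma \ref{lem:flow} give maps $\Phi$ and $\Psi$ with
$$\Phi(x)\in x+\cK,\quad I_1\circ\Phi\le I_\F,\qquad\Psi(x)\in x-\cK,\quad I_\F\circ\Psi\le I_1 .$$

Fix a small $\delta_1\le c_*/4$. For $|x|\le\delta_1n$ the point $y=n\Phi(x/n)$ lies in $x+\cK$. Since $I_\E$ is convex and $I_\E(0)=0$,
$$NI_\E(y/N)\le nI_1(y/n)\le nI_\F(x/n).$$
For $|y|\le\delta_1N$ the point $x=n\Psi(\rho y/N)$ lies within distance $\delta_1k\le\kappa$ of $y-\cK$, and
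$$nI_\F(x/n)\le\rho nI_\E(y/N)\le NI_\E(y/N).$$
Because $k\le\sqrt n$, both maps have Jacobian determinant $e^{O(\beta_n)}$, and the normalizing constants of $q_n^\F$ and $q_N^\E$ have quotient $e^{O(n^{-1/2})}$.

Use (\ref{eq:ld}) to discard the points outside these balls, then part 1 of Lemma \ref{lem:smooth}, a change of variables, and part 2 of that lemma. We obtain a constant $h$ such that for Borel sets $A,A'\subset V$
\begin{align}
\Pr(\zeta_N^\E\in A^h)&\ge\min\{\Pr(\zeta_n^\F\in A),\tfrac23\}-e^{-cn}&&\text{if }A+\cK=A,\label{eq:up}\\
\Pr(\zeta_n^\F\in(A')^{h+\kappa})&\ge\min\{\Pr(\zeta_N^\E\in A'),\tfrac23\}-e^{-cn}&&\text{if }A'-\cK=A'.\label{eq:down}
\end{align}
Let $A+\cK=A$. If $\Pr(\zeta^\F_n\in A)\le2/3$, use (\ref{eq:up}). Otherwise use (\ref{eq:down}) with $A'=V\setminus A^{h+\kappa}$. Its left side is then at most $\Pr(\zeta_n^\F\notin A)<1/3$. In both cases
$$\Pr(\zeta_N^\E\in A^{h+\kappa})\ge\Pr(\zeta_n^\F\in A)-e^{-cn}.$$
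Take $A=\{x\in V:\ nD_{\F,U}+x+C\in\widehat B\}$. As $\kappa$ is large, (\ref{eq:XY}) now gives (\ref{eq:tied}).
\end{proof}

\section{Optimal sample sizes}\label{sec:5}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The lower bound is Proposition \ref{prop:lower}. Since $N(n)$ is nondecreasing, we may assume that $n$ is large. If both experiments are regular, take $\eps=1/(2r)$ and $k\in[C_2,C_2+1)$. Otherwise take $\eps=n^{-2}$ and $k\in[C_2\log n,C_2\log n+1)$. Here $N=\rho n+k$ is an integer, and $C_2$ is a large constant that is chosen last. We verify the assumptions of Proposition \ref{prop:crit}.

\smallskip
{\it Typical words.} Fix a small $\gamma<c_0/8$. Let $G_\theta$ be the union of the cells of $\E_N$ whose $\mu_\theta$-measure is at least $e^{-8\gamma n}$. Then $\mu_\theta(G_\theta^c)\le e^{-4\gamma n}$. By (\ref{eq:ld}), $\ell/N$ is as close as we wish to $\int\log J\,d\mu_\theta$ on $G_\theta$, provided $\gamma$ is small. So the sets $G_\theta$ are disjoint. In the regular case, the set $W$ of Proposition \ref{prop:supply} for the index $\theta$ avoids all $G_j$ with $j\ne\theta$.

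\smallskip
{\it A reserve for rare words.} Fix $\theta$. Let $B_0$ be the union of the cells of $\F_n$ whose $\nu_\theta$-measure is at most $e^{-2\gamma n}$. Then $\nu_\theta(B_0)\le e^{-\gamma n}$. For $B\subset B_0$ apply Proposition \ref{prop:supply} to $B^{(\kappa/4)}$. By (\ref{eq:nest}) and Lemma \ref{lem:expand} we obtain $W\subset B[3\kappa/4]$ with
$$\eps\mu_\theta(W)\ge c\,\eps H^{-2}e^{c\gamma\kappa}\nu_\theta(B)\ge\nu_\theta(B).$$
The supply and demand theorem gives a measure $\tau_\theta=f_\theta\mu_\theta$ with $0\le f_\theta\le\eps$, and a coupling of $\tau_\theta$ with $\nu_\theta|_{B_0}$ under which $X(w)\ge Y(v)+3\kappa/4$. In the regular case we can take $f_\theta=0$ on all $G_j$ with $j\ne\theta$.

\smallskip
{\it The tasks.} Put $\pi_\theta=1-\sum_{j\ne\theta}f_j$ on $G_\theta$, and $\pi_\theta=f_\theta$ elsewhere. Then $\pi_0=1-\sum_\theta\pi_\theta$ is nonnegative and vanishes on every $G_\theta$. Assumption 1 of Proposition \ref{prop:crit} follows from Proposition \ref{prop:dump}, applied to the complement of $\bigcup_\theta G_\theta$. From now on we omit the index $\theta$. We have
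$$\tau\le\sigma\le\tau+\mu|_G,\qquad(1-(r-1)\eps)\,\mu|_G\le\sigma\le\mu .$$
In particular $|\sigma|\ge1-r\eps$. In the regular case even $\sigma\ge\mu|_G$.

\smallskip
{\it Verification of (\ref{eq:alt}).} The components of $Y$ vary by at most $2$ on a cell, and $\kappa/4\ge\log(1/\eps)+2$. Both inequalities in (\ref{eq:alt}) become stronger if $B$ is enlarged and $B^*$ is made smaller. So we may assume that $B$ is a union of cells, and replace $B^*$ by $B[\kappa/4]$. Let $p=\nu(B)$.

1) Let $p\le e^{-2\gamma n}$. Then $B\subset B_0$, and so $\sigma(B^*)\ge\tau(B^*)\ge p$.

2) Let $e^{-2\gamma n}<p<1-e^{-2\gamma n}$. Apply Proposition \ref{prop:bulk} to $B^{(C)}$ and use Lemma \ref{lem:expand}. This gives
$$\mu(B^*\cap G)\ge p+\frac cn\,p(1-p)-e^{-c_0n}-e^{-4\gamma n}\ge p+\frac c{2n}\,p(1-p).$$
In the regular case the first inequality of (\ref{eq:alt}) follows. If $\eps=n^{-2}$, the first inequality follows for $p\le1/2$ and the second for $p\ge1/2$.

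3) Let $1-p\le e^{-2\gamma n}$, and let $B_1$ be the complement of $B^{(\kappa/4)}$. Since $B_1^{(\kappa/4)}\subset B^c$, Lemma \ref{lem:expand} gives $\nu(B_1)\le(1-p)/6$. A word outside $B^*$ can be coupled only with words of $B_1$. Hence $\tau((B^*)^c)\le\nu(B_1)$.

By Proposition \ref{prop:bulk} and (\ref{eq:nest}), the number $z=\mu(B[3\kappa/4]^c)$ satisfies $z\le\nu(B_1)+e^{-c_0n}$. If $G\setminus B^*$ contains a word, then the whole cell of this word lies outside $B[3\kappa/4]$. In that case $z\ge e^{-8\gamma n}\ge2e^{-c_0n}$, and therefore $z\le2\nu(B_1)$. So $\mu(G\setminus B^*)\le2\nu(B_1)$ in any case. Altogether
$$\sigma((B^*)^c)\le3\nu(B_1)\le\frac{1-p}2\le(1-r\eps)\,\nu(B^c).$$

Proposition \ref{prop:crit} now shows that $\E_N\succeq\F_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:np}]
By Blackwell's theorem for two hypotheses, the stated property means that $\E_{n+k}\succeq\F_n$ and $\F_{n+k}\succeq\E_n$ for all $n$. By Theorem \ref{theo:main}, such a $k$ exists exactly when $\rho\le1$ for both orders of the experiments. By (\ref{eq:rho}) this means $f_\E=f_\F$.
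\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:log}]
Let $q=e^{-L}$ with $L$ large. One observation of $\F$ is the toss of a coin whose probability of heads is $4q$, $q$, $q+q^2$ under $\theta=1,2,3$. One observation of $\E$ has two independent parts. The first takes values in $\{1,2,3\}$; it equals $\theta$ with probability $1/5$ and each other value with probability $2/5$. The second is a coin with probability of heads $4q^3$, $q^3$, $q^3$. The first part makes $\E$ regular. The pressures of the two parts add and never have opposite signs on $\A$. So $|P_\E(t)|\ge c\dt$ with $c$ independent of $q$.

We claim that the supremum (\ref{eq:rho}) is attained in the interior of $\A_1$. All relative entropies in $\F$ are $O(q)$, and the likelihood ratios of one toss in favour of $\theta=2$ or $\theta=3$ are at most $1+O(q)$. Hence $|P_\F|\le Cq\dt$ on $\A_0\cup\A_2\cup\A_3$. On $\A_1$ we have $\dt=s_2+s_3$ and
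\begin{gather*}
\Lambda_\F(s)\le\log\big(1+4q(4^{\dt}-1)\big)\le\dt\log4,\\
\Lambda_\E(s)\ge\max\{s_2\log2-1,\ s_3\log2-1,\ \dt\log4-3L\}.
\end{gather*}
As $L\to\infty$, the quotient $\Lambda_\F/\Lambda_\E$ is therefore $o(1)$ for $\dt\le L/4$, and at most $2+o(1)$ on the boundary of $\A_1$. For fixed $L$ its upper limit at infinity is at most $1$. But at the point with $s_2=s_3$ and $\dt\log4=3L$ one has $\Lambda_\F\ge2L$ and $\Lambda_\E\le\frac34L+\log5$, so the quotient is at least $\frac83-o(1)$. This proves the claim. Fix a large $L$ and a point $s$ with $s_2,s_3>0$ and $\Lambda_\F(s)=\rho\Lambda_\E(s)$.

Let $x=n\nabla\Lambda_\F(s)-C$, and consider the convex homogeneous function
$$\phi(p)=\max\{p_1-e^{x_2}p_2-e^{x_3}p_3,\ 0\}.$$
Under the measure $m_t$ of $\F$, the number of heads is within $1$ of its mean with probability at least $cn^{-1/2}$. This single number determines $Y$. For large $C$ we get $x+\log4\le Y\le x+2C$ on this event. So (\ref{eq:tilt}) gives
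$$\sum_v\phi(\nu[v])\ge cn^{-1/2}e^{n\Lambda_\F(s)-s\cdot x}.$$
On the other hand, sum part 1 of Lemma \ref{lem:slab}, for the regular experiment $\E$, over the unit squares of $x+\R_+^2$. The sum converges because $s_2,s_3>0$, and
$$\sum_w\phi(\mu[w])\le\mu_1(X\ge x)\le CN^{-1}e^{N\Lambda_\E(s)-s\cdot x}.$$
If $\E_N\succeq\F_n$, then (\ref{eq:jensen}) and $N\ge cn$ give $(N-\rho n)\Lambda_\E(s)\ge\frac12\log n-C$.
\end{proof}

\section{Appendix on transfer operators}\label{sec:6}

The facts that precede Lemma \ref{lem:llt} are standard; see \cite{Bo} and \cite{PP}. Choose $\vartheta\in(0,1)$ so that the given H\"older functions are Lipschitz for the metric $\vartheta^{\min\{i:\,\omega_i\ne\omega_i'\}}$. Write $|f|_\vartheta$ for the Lipschitz constant. For a word $w$ of length $n$,
\begin{equation}\label{eq:add}
\ell(w)=S_n\log J(\omega)+O(1)\qquad(\omega\in[w]).
\end{equation}
Hence $\ell(ww')=\ell(w)+\ell(w')+O(1)$ if $ww'$ is admissible, and changing $h$ symbols changes $\ell$ by $O(h)$. By mixing, a concatenation of boundedly many words can be made admissible by changing symbols at bounded distance from the junctions.

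The function $P$ is convex and real analytic. It satisfies $\nabla P(t)=\int\log J\,dm_t$ and $P(t)=h(m_t)+t\cdot\nabla P(t)$, where $h(m_t)$ is the entropy. Its Hessian is the asymptotic covariance of $\log J$. A H\"older function has asymptotic variance zero exactly when it is cohomologous to a constant. For each $a>0$ there is $c_a>0$ such that for large $n$
\begin{equation}\label{eq:ld}
\mu_\theta\Big\{\Big|\frac\ell n-\int\log J\,d\mu_\theta\Big|\ge a\Big\}\le e^{-c_an}.
\end{equation}

Let $\varphi_t$ be the positive eigenfunction of $\mathcal L_{t\cdot\log J}$. The usual distortion estimate and mixing give $|\log\varphi_t|_\vartheta\le C|t|$. So the normalized potential
$$A_t=t\cdot\log J+\log\varphi_t-\log\varphi_t\circ T-P(t)$$
has supremum norm and Lipschitz constant $O(|t|)$, and
\begin{equation}\label{eq:gibbs}
m_t[w]=\exp\{t\cdot\ell(w)-nP(t)+O(|t|)\}.
\end{equation}
For $t$ near $e_\theta$ one can take $\varphi_t=1+O(|s|)$ in the Lipschitz norm. Hence the measure
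\begin{equation}\label{eq:mass}
m_{t,n}=e^{s\cdot S_n\xi-n\Lambda(s)}\mu_\theta\quad\text{has total mass}\quad\int\varphi_t\,\mathcal L_{A_t}^n(1/\varphi_t)\,d\mu_\theta=e^{O(|s|)}.
\end{equation}

The next lemma is proved by the spectral method of Nagaev and of Guivarc'h and Hardy \cite{GH}. What we need in addition is that its constants grow at most exponentially in $t$. Let $\mathfrak n_\Sigma$ be the centred Gaussian density with covariance $\Sigma$.

\begin{lemma}\label{lem:llt}
Let $\zeta:\Omega\to\R^d$ be H\"older, and assume that no nontrivial linear combination of its components is cohomologous to a constant. Let $\bar\zeta$ and $\Sigma$ be its mean and asymptotic covariance under $m_t$. There are $u_0,R,C>0$ such that the following hold for all $t,n,x$, with $K=e^{C|t|}$.
\begin{enumerate}
\item[(a)] If $g$ is a Schwartz function whose Fourier transform is supported in $\{|u|\le u_0\}$, then
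$$\Big|\int g(x-S_n\zeta)\,dm_t-\mathfrak n_{n\Sigma}(x-n\bar\zeta)\int g\Big|\le C_gKn^{-(d+1)/2}.$$
\item[(b)] $m_t\{|S_n\zeta-x|\le1\}\le Kn^{-d/2}$.
\item[(c)] $m_t\{|S_n\zeta-x|\le R\}\ge K^{-1}n^{-d/2}$ if $n\ge K$ and $|x-n\bar\zeta|\le\sqrt n/K$.
\item[(d)] For $t$ near $e_\theta$ the same statements hold for $m_{t,n}$ in place of $m_t$, with the Gaussian term in (a) multiplied by a factor $1+O(|s|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $K$ denotes quantities $e^{C|t|}$ with varying $C$. Put $L_uf=\mathcal L_{A_t}(e^{iu\cdot\zeta}f)$. From $|e^a-e^b|\le|a-b|(e^a+e^b)$ and $L_01=1$ one obtains, for real $|u|\le1$ and all $p\ge1$,
\begin{equation}\label{eq:LY}
\|L_u^pf\|_\infty\le\|f\|_\infty,\qquad|L_u^pf|_\vartheta\le\vartheta^p|f|_\vartheta+B\|f\|_\infty,\qquad B=C|t|.
\end{equation}
We use the norm $\|f\|=\max\{\|f\|_\infty,|f|_\vartheta/(4B)\}$, for which $\|L_u^p\|\le2$.

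\smallskip
{\it The spectral gap.} Given $\omega,\omega'$, choose words $b,b'$ of a fixed length $M$, with a common first symbol, such that $b\omega$ and $b'\omega'$ are admissible. For each word $a$ of length $p-M$ that can precede $b$, pair the preimages $ab\omega$ and $ab'\omega'$. The weights $e^{S_pA_t}$ of paired points agree up to a factor $K$, and
\begin{equation}\label{eq:weight}
\sum_ae^{S_pA_t(ab\omega)}=e^{S_MA_t(b\omega)}\ge1/K.
\end{equation}
Hence $\operatorname{osc}L_0^pf\le(1-1/K)\operatorname{osc}f+\vartheta^{p-M}|f|_\vartheta$. Apply (\ref{eq:LY}) to $f$ minus one of its values. It follows that for $p=\lceil C|t|\rceil$ the operator $L_0^p$ contracts the seminorm $\max\{\operatorname{osc}f,|f|_\vartheta/(4B)\}$ by a factor $1-1/K$. So
$$\Big\|L_0^nf-\int f\,dm_t\Big\|\le K_0(1-1/K_0)^n\|f\|,\qquad K_0=e^{C|t|}.$$

Consequently the resolvent of $L_0$ is bounded by $K$ on the set where $|z|\ge1-1/(2K_0)$ and $|z-1|\ge1/(4K_0)$. Also $\|L_u-L_0\|\le K|u|$ for complex $|u|\le1$. By the Neumann series and Cauchy's formula, $L_u$ has a simple leading eigenvalue $\lambda(u)$ for $|u|\le1/K$, and
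\begin{equation}\label{eq:pert}
\begin{split}
\int e^{iu\cdot S_n\zeta}dm_t&=(1+O(K|u|))\,\lambda(u)^n+O(Ke^{-n/K}),\\
\log\lambda(u)&=iu\cdot\bar\zeta-\tfrac12u\cdot\Sigma u+O(K|u|^3),\qquad\Sigma\le K.
\end{split}
\end{equation}

\smallskip
{\it Nonzero frequencies.} By Liv\v sic's theorem, for every unit vector $e$ there are two periodic orbits on which $e\cdot\zeta$ has different averages. By compactness, finitely many pairs of orbits serve all $e$, with a uniform gap between the averages. Follow these orbits for a long time. We find $M$ such that for all $e$ and $\omega$ there are words $b,b'$ of length $M$, with a common first symbol, for which $b\omega$, $b'\omega$ are admissible and
$$1\le e\cdot\big(S_p\zeta(ab\omega)-S_p\zeta(ab'\omega)\big)\le C_3$$
for all $p>M$ and all words $a$ of length $p-M$ that can precede $b$.

Let $0<|u|\le u_0=1/C_3$, $e=u/|u|$ and $\|f\|\le1$. Let $p$ be the least integer with $4B\vartheta^{p-M}\le|u|^2/10$. At paired points the values of $f$ differ by at most $|u|^2/10$, and the phases $u\cdot S_p\zeta$ differ by a number in $[|u|,1]$. So the two values of $e^{iu\cdot S_p\zeta}f$ have a sum of modulus at most $2-|u|^2/10$. With (\ref{eq:weight}) and (\ref{eq:LY}) this gives $\|L_u^p\|\le1-|u|^2/K$. Since $p\le K|u|^{-1/2}$,
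\begin{equation}\label{eq:decay}
\|L_u^n\|\le C\exp(-n|u|^{5/2}/K).
\end{equation}
In particular $\log|\lambda(u)|\le-|u|^{5/2}/K$. Compare this with (\ref{eq:pert}) on the sphere $|u|=e^{-C_4|t|}$, where $C_4$ is so large that the cubic term is negligible. We find $\Sigma\ge1/K$.

\smallskip
{\it Fourier inversion.} For $|u|\le1/K$ the characteristic function of $S_n\zeta$ differs from the Gaussian one by at most
$$K(|u|+n|u|^3)e^{-n|u|^2/K}+Ke^{-n/K}.$$
For $1/K\le|u|\le u_0$ it is at most $Ce^{-n/K}$, by (\ref{eq:decay}). Integrating against $\hat g(u)=\int g+O(|u|)$ proves (a).

Take $g\ge0$ with $g(0)>0$ to get (b). The function $(1-|x|^2/R^2)g(x)$ also satisfies the assumption of (a). It is bounded, nonpositive for $|x|\ge R$, and has positive integral for large $R$. This gives (c). For (d), the characteristic function under $m_{t,n}$ is $\int\varphi_tL_u^n(1/\varphi_t)\,d\mu_\theta$. So the same proof applies, with the additional factor $\int\varphi_t\,d\mu_\theta\int\varphi_t^{-1}dm_t=1+O(|s|)$ in (\ref{eq:pert}).
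\end{proof}

\section{Appendix on statistical terminology and quoted results}\label{sec:7}

A {\it decision problem} consists of a finite set of actions and a loss for each hypothesis and action. The {\it risk function} of a randomized decision rule assigns to each $\theta$ the expected loss under $\theta$. Blackwell's theorem \cite{Bl} says that (\ref{eq:garble}) has a solution if and only if, in every decision problem, each risk function of $\F_n$ is a risk function of $\E_N$. For $r=2$ this holds if and only if, at every level, the Neyman-Pearson test of $\E_N$ is at least as powerful as that of $\F_n$. By subadditivity, (\ref{eq:garble}) implies
\begin{equation}\label{eq:jensen}
\sum_w\phi(\mu[w])\ge\sum_v\phi(\nu[v])
\end{equation}
for every convex, positively homogeneous function $\phi$ on $(0,\infty)^r$.

We have also used the following classical results.

\smallskip
{\it Supply and demand} \cite{Ga}. Let $\sigma$ and $\nu$ be measures on two finite sets joined by a relation. Assume that for every set $B$ the points related to some point of $B$ have $\sigma$-measure at least $\nu(B)$. Then some measure carried by the relation has second marginal $\nu$ and first marginal at most $\sigma$.

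\smallskip
{\it Kakutani's theorem.} A correspondence from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point.

\smallskip
{\it The Hobby-Rice theorem} \cite{HR}. If $f$ is an integrable function from a bounded interval to $\R^r$, then there is a function $\epsilon$ with values $\pm1$ and at most $r$ changes of sign such that $\int\epsilon f=0$.

\smallskip
{\it Gaussian isoperimetry} \cite{BL}. Let $\lambda$ be a probability with density $e^{-f}$ on a convex subset of a Euclidean space, where the Hessian of $f$ is at least $a>0$. If $\mathfrak N$ denotes the standard normal distribution function, then for all Borel sets $A$ and all $h>0$
\begin{equation}\label{eq:BL}
\lambda(A^h)\ge\mathfrak N\big(\mathfrak N^{-1}(\lambda(A))+h\sqrt a\,\big).
\end{equation}

\begin{thebibliography}{99}

\bibitem{AN} G. Aubrun and I. Nechita, Stochastic domination for iterated convolutions and catalytic majorization, Ann. Inst. H. Poincar\'e Probab. Statist. 45 (2009).

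\bibitem{BL} D. Bakry and M. Ledoux, L\'evy-Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, Invent. Math. 123 (1996).

\bibitem{Bl} D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. 24 (1953).

\bibitem{Bo} R. Bowen, Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms, Lecture Notes in Math. 470, Springer (1975).

\bibitem{DLL} M. Denker, A. O. Lopes and S. R. C. Lopes, Dynamical hypothesis tests and Decision Theory for Gibbs distributions, arXiv:2112.00670 (2021).

\bibitem{FFHT} M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel, Matrix majorization in large samples, IEEE Trans. Inform. Theory 70 (2024).

\bibitem{Ga} D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957).

\bibitem{GH} Y. Guivarc'h and J. Hardy, Th\'eor\`emes limites pour une classe de cha\^ines de Markov et applications aux diff\'eomorphismes d'Anosov, Ann. Inst. H. Poincar\'e Probab. Statist. 24 (1988).

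\bibitem{HR} C. R. Hobby and J. R. Rice, A moment problem in $L_1$ approximation, Proc. Amer. Math. Soc. 16 (1965).

\bibitem{HU} D. H. Hyers and S. M. Ulam, Approximately convex functions, Proc. Amer. Math. Soc. 3 (1952).

\bibitem{Je} A. K. Jensen, Asymptotic majorization of finite probability distributions, IEEE Trans. Inform. Theory 65 (2019).

\bibitem{KH} W. Kumagai and M. Hayashi, Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions, IEEE Trans. Inform. Theory 63 (2017).

\bibitem{LL} Z. Li and T. Liu, Ranking experiments under sequential sampling, arXiv:2608.19897 (2026).

\bibitem{Mo} J. Moser, On the volume elements on a manifold, Trans. Amer. Math. Soc. 120 (1965).

\bibitem{MPST} X. Mu, L. Pomatto, P. Strack and O. Tamuz, From Blackwell dominance in large samples to R\'enyi divergences and back again, Econometrica 89 (2021).

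\bibitem{PP} W. Parry and M. Pollicott, Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics, Ast\'erisque 187--188 (1990).

\end{thebibliography}

\end{document}
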